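# How many penalty parameters does spatial adaptivity require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oracle inequalities bound the cost of tuning several penalty parameters, but do not say how much the extra parameters can reduce the error. We determine this for quadratic penalties over spatially inhomogeneous Besov classes, optimizing over all features and all penalties. For functions of bounded variation, the best worst-case risk with $J\ge2$ parameters in a sufficiently wide polynomial range is of exact order $(nJ\log\log n)^{-1/2}\vee n^{-2/3}$. Hence order $n^{1/3}/\log\log n$ parameters are necessary and sufficient for the minimax rate. Below this threshold the lower bound holds even for an oracle that sees the true function and the noise. The upper bound is attained by a training/validation split. We also find the exact dependence on wider ranges and on the number of features. If these are unrestricted, two quadratic penalties attain the minimax rate, whereas one never improves on the linear rate.

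**Keywords:** Regression, Regularization, Spatial adaptivity, Minimax rates

## 1 Introduction

Suppose that at $n$ fixed design points we observe
$$y_i=g^*(x_i)+\epsilon_i,\tag{1}$$
where the errors are independent standard normal variables and $g^*$ lies in a class $\mathcal G$. We identify a function with its vector of values, write $\|\cdot\|$ for the Euclidean norm, and put $\|\cdot\|_n^2=\|\cdot\|^2/n$.

Ridge regression, smoothing splines and their versions with several penalties all have the form
$$\hat g(\lambda)=X\hat\theta(\lambda),\qquad \hat\theta(\lambda)\in\arg\min_\theta\ \|y-X\theta\|^2+\sum_{j=1}^J\lambda_jP_j(\theta),\tag{2}$$
where $X$ is a feature matrix and the $P_j$ are positive semidefinite quadratic forms.

Feng & Simon (2016, 2020) showed that selecting $\lambda$ from a polynomial range on a validation set has a cost governed by $J\log n/n$. They concluded that $J$ may grow with $n$, and suggested increasing it to improve their bound. That bound also contains the oracle error, which they treat as given. We ask how small $J$ parameters can make the oracle error when the features and penalties are chosen as well as possible.

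The question matters most when the smoothness of $g^*$ varies over its domain. For fixed $\lambda$ the fit (2) is linear in $y$. Over a ball of bounded variation, linear estimators have squared error of order $n^{-1/2}$ at best, while the minimax rate is $n^{-2/3}$ (Donoho & Johnstone 1998). Fixed Gaussian priors have the same limitation over inhomogeneous Besov classes (Agapiou & Wang 2024). One remedy is a nonquadratic penalty (Mammen & van de Geer 1997). Another is to give each region its own quadratic penalty (Ruppert & Carroll 2000, Pintore et al. 2006), or each block of wavelet coefficients its own shrinkage factor (Cai 1999).

The linear lower bounds do not cover the second remedy, since a tuned fit is no longer linear. Results on tuning (Kneip 1994, Kim & Huo 2014, Bellec & Yang 2020) compare with the best member of a given family, and do not identify the best family. The closest idea we know is the nonlinear width of Temlyakov (1998), which measures noiseless approximation by the best subspace in a finite list. We are not aware of a previous lower bound on the number of penalty parameters needed for spatial adaptivity.

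This paper gives matching upper and lower bounds for the whole passage from the linear rate to the minimax rate. The number of parameters, their range and the number of features enter through a single quantity. The lower bound allows arbitrary noncommuting penalties, and extends to other smoothly parameterized linear smoothers.

Section 2 states the main results. Section 3 describes how the fit can depend on its penalty parameters. Section 4 specializes to bounded variation and shows that a simple local spline is nearly optimal. Section 5 discusses the scope of the results, and Section 6 gives the remaining proofs.

## 2 Main Result

### 2.1 The Oracle Error

A *method* is a choice of $X,P_1,\dots,P_J$ in (2). It may depend on the design and on $\mathcal G$, but not on the responses. Its *dimension* is the number of columns of $X$. We consider methods of dimension at most $p$, tuned over
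$$\Lambda=[\lambda_{\min},\lambda_{\max}]^J,\qquad \kappa=\lambda_{\max}/\lambda_{\min}.$$
We allow either $p=\infty$, meaning any finite dimension, or $\kappa=\infty$, meaning $\Lambda=(0,\infty)^J$. The relevant quantity is
$$B=J\log\min(p,\log\kappa).\tag{3}$$

Let $n$ be a power of two and let $e_1,\dots,e_n$ be an orthonormal basis of $\mathbb R^n$. For $N=1,2,4,\dots,n/2$, *level* $N$ consists of the indices $N<k\le2N$. Write $g_{[N]}$ for the coefficients of $g$ on this level.

**Condition 1.** *There are constants $0<q<2$ and $a,R_1,R_2>0$ such that, for every level $N$:*

*(i) every $g\in\mathcal G$ satisfies $\|g_{[N]}\|_q\le R_2\sqrt n\,N^{-a}$;*

*(ii) every $g$ supported on level $N$ with $\|g_{[N]}\|_q\le R_1\sqrt n\,N^{-a}$ belongs to $\mathcal G$.*

Put $\tau=2/q-1$ and $\alpha=a+\tau/2$. Condition 1 holds for Besov bodies with smoothness $\alpha$, integrability $q$ and any fine index. It also holds for balls of bounded variation (Section 4). Define
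$$r(B)=(nB^{-\tau})^{1/(2a+1)},\qquad B^*=n^{1/(2\alpha+1)}.$$
The linear minimax rate is $r(1)/n$, and the minimax rate is $r(B^*)/n=B^*/n$. We will use the identity
$$r(B)/B=(B^*/B)^{(2\alpha+1)/(2a+1)}.\tag{4}$$

Throughout, constants depend only on $a,q,R_1,R_2$, and $n$ exceeds such a constant. The values of $c,C>0$ may change from line to line.

**Theorem 1.** *Suppose Condition 1 holds and $p,\kappa\ge n$. There are $c_0,c>0$ such that, if $B\le c_0B^*$, every method satisfies*
$$\sup_{g^*\in\mathcal G}E\inf_{\lambda\in\Lambda}\|\hat g(\lambda)-g^*\|_n^2\ \ge\ c\,\frac{r(B)}n.$$

The infimum is inside the expectation. The bound therefore applies to the fit (2) under every tuning rule, including cross-validation and marginal likelihood. It is a special case of Theorem 4 in Section 6.

### 2.2 Training/Validation Split

Suppose we also have an independent validation sample $y'=g^*+\epsilon'$ from (1), at the same design points. Select
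$$\hat\lambda\in\arg\min_{\lambda\in\Lambda}\|y'-\hat g(\lambda)\|^2.\tag{5}$$
If $\log\kappa>p$, we restrict this search to a fixed cube in $\Lambda$ with endpoint ratio $e^p$. This does not change $B$.

**Theorem 2.** *Suppose Condition 1 holds. There is a constant $\nu$ such that, if $J\ge2$, $p,\kappa\ge n^\nu$ and $B\le B^*$, some method satisfies*
$$\sup_{g^*\in\mathcal G}E\|\hat g(\hat\lambda)-g^*\|_n^2\ \le\ C\,\frac{r(B)}n.$$

Together, the two theorems determine the best possible risk.

**Corollary 1.** *Suppose Condition 1 holds, $J\ge2$ and $p,\kappa\ge n^\nu$. Taking the infimum over all methods and all $\Lambda$-valued rules $\hat\lambda(y,y')$,*
$$\inf\ \sup_{g^*\in\mathcal G}E\|\hat g(\hat\lambda)-g^*\|_n^2\ \asymp\ \max\left\{n^{-\frac{2a}{2a+1}}B^{-\frac{\tau}{2a+1}},\ n^{-\frac{2\alpha}{2\alpha+1}}\right\}.$$
*In particular, the minimax rate is attainable if and only if $B\gtrsim n^{1/(2\alpha+1)}$.*

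### 2.3 A Single Penalty Parameter

By Corollary 1, two penalties attain the minimax rate when the dimension and range are large enough. No dimension or range does this for one penalty.

**Theorem 3.** *Suppose Condition 1 holds and $J=1$. Every method, of any dimension, satisfies*
$$\sup_{g^*\in\mathcal G}E\inf_{\lambda>0}\|\hat g(\lambda)-g^*\|_n^2\ \ge\ c\,n^{-2a/(2a+1)}.$$

## 3 Dependence of $\hat g(\lambda)$ on $\lambda$

The fitted values in (2) are unique. We write them as $\hat g(\lambda)=A_\lambda y$ and call $A_\lambda$ the hat matrix.

### 3.1 Smoothness on the Logarithmic Scale

For a set $\mathcal A$ of matrices, let $H(\delta,\mathcal A)$ be the logarithm of its $\delta$-covering number in operator norm.

**Lemma 1.** *(a) We have $0\preceq A_\lambda\preceq I$. If $\|\log\lambda-\log\mu\|_\infty\le\delta$, then*
$$A_\lambda\preceq e^\delta A_\mu,\qquad I-A_\lambda\preceq e^\delta(I-A_\mu),\qquad \|A_\lambda-A_\mu\|_{\rm op}\le\delta.$$
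*(b) Suppose $p,\kappa\ge n$. Then $H(\delta,\{A_\lambda:\lambda\in\Lambda\})\le CB\log(e/\delta)$ for $0<\delta\le1$.*

A tuning cost of $J\log n/n$ would be too large for Theorem 2 when $B$ is near $B^*$. The methods we construct have commuting hat matrices, for which a standard chaining argument gives enough.

**Lemma 2.** *Suppose $\kappa<\infty$ and all $A_\lambda$ are diagonal in one orthonormal basis. For every $g^*$, a minimizer $\hat\lambda$ of the validation error over $\Lambda$ satisfies*
$$E\|\hat g(\hat\lambda)-g^*\|^2\le6\min_{\lambda\in\Lambda}E\|\hat g(\lambda)-g^*\|^2+CJ\log(2+\log\kappa).$$

### 3.2 Many Parameters with Short Ranges

The construction for Theorem 2 has two stages. The first uses many parameters, most of which need only a short range. Put $\gamma=\min(a,1)/\tau$.

**Lemma 3.** *Suppose Condition 1 holds and $1\le S\le B^*$. There is a method of dimension at most $n^2$, with penalties $Q_1,\dots,Q_m$ and hat matrices diagonal in $(e_k)$, and there are positive integers $\ell_1,\dots,\ell_m$, with the following properties.*

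*(a) For a constant $C_1\ge1$,*
$$\sum_i\log(2\ell_i+1)\le C_1S,\qquad \max_i(2\ell_i+1)\le7+\frac4\gamma\log_2n.$$

*(b) For each $g^*\in\mathcal G$ there are integers $v_i\in[-\ell_i,\ell_i]$ such that $E\|\hat g(\mu)-g^*\|^2\le Cr(S)$ whenever $\mu_i2^{-v_i}\in[1/4,4]$ for all $i$.*

The penalties act on overlapping groups of coefficients. A coefficient escapes shrinkage when all the groups containing it are lightly penalized. The groups form list-disjunct designs, a tool from group testing (De Bonis et al. 2005, Indyk et al. 2010). The number of coefficients retained decreases with the level, as in Birgé & Massart (2000).

### 3.3 Two Parameters Can Imitate Many

The second stage exchanges many short ranges for a few long ones.

**Lemma 4.** *Consider a method of dimension $p_0$ with penalties $Q_1,\dots,Q_m$, and positive integers $\ell_1,\dots,\ell_m,L$. Suppose $\{1,\dots,m\}$ is partitioned into at most $J/2$ groups, each with $\prod_i(2\ell_i+1)\le L$.*

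*Then there is a method with $J$ penalties and dimension at most $p_0(1+mL)$ whose fit at each $\lambda$ equals the original fit at some $\phi(\lambda)\in(0,\infty)^m$. For all integers $v_i\in[-\ell_i,\ell_i]$, some $\lambda\in[1,4^L]^J$ satisfies $\phi_i(\lambda)2^{-v_i}\in[2/5,2]$ for every $i$.*

We give this proof here because it explains the logarithms in (3).

*Proof of Lemma 4.* Consider one group. List the points of its grid $\prod_i\{-\ell_i,\dots,\ell_i\}$ as $v(1),\dots,v(L')$, where $L'\le L$, so that consecutive points differ by at most one in each coordinate. Such a list exists by induction on the number of coordinates, traversing successive slices in opposite directions.

For each $i$ in the group, introduce $z_{i1},\dots,z_{iL'}\in\mathbb R^{p_0}$ subject to $\sum_lz_{il}=\theta$. Replace the penalties of the group by
$$P=\sum_{i,l}4^{-l}2^{v_i(l)}Q_i(z_{il}),\qquad P'=\sum_{i,l}4^{l-L}2^{v_i(l)}Q_i(z_{il}).$$
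Do this for every group, and set any unused penalties to zero. The admissible $(\theta,z)$ form a linear space of dimension at most $p_0(1+mL)$, and the fitted vector is still $X\theta$.

Let $\lambda,\lambda'$ be the parameters of $P,P'$. The weight on $Q_i(z_{il})$ is
$$c_{il}=2^{v_i(l)}(\lambda4^{-l}+\lambda'4^{l-L}).$$
Since $\sqrt{Q_i}$ is a seminorm, Cauchy–Schwarz gives
$$\sum_lc_{il}Q_i(z_{il})\ge\phi_iQ_i(\theta),\qquad \phi_i=\Big(\sum_lc_{il}^{-1}\Big)^{-1},$$
with equality at $z_{il}=\phi_i\theta/c_{il}$. Minimizing over $z$ therefore recovers the original criterion with parameters $\phi_i$.

To obtain the grid point $v(k)$, take $\lambda=4^k$ and $\lambda'=4^{L-k}$. Then $2^{v_i(k)}/c_{ik}=1/2$. For $l\ne k$, the inequality $|v_i(k)-v_i(l)|\le|k-l|$ gives $2^{v_i(k)}/c_{il}\le2^{-|k-l|}$. Hence $2^{v_i(k)}/\phi_i\in[1/2,5/2]$. ∎

Thus one pair of parameters can choose among $L$ settings, using a range exponential in $L$ and a dimension linear in $L$.

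## 4 An Example: Bounded Variation

Let $\mathcal G=\{g:\sum_i|g_{i+1}-g_i|\le1\}$, and let $(e_k)$ be the Haar basis. The vectors on level $N$ have disjoint supports of length $n/N$ and nonzero entries $\pm\sqrt{N/n}$. Each has variation at most $4\sqrt{N/n}$. Also, $|\langle g,e_k\rangle|$ is at most $\frac12\sqrt{n/N}$ times the variation of $g$ on the support of $e_k$. So Condition 1 holds with $q=1$, $a=1/2$, $R_1=1/4$ and $R_2=1/2$.

For $J\ge2$, Corollary 1 gives the following orders. Here "polynomial" means a fixed power of $n$ with exponent at least $\nu$.

| Range ratio $\kappa$ | Dimension $p$ | Best worst-case risk | Parameters needed for $n^{-2/3}$ |
|---|---|---|---|
| Polynomial | Polynomial or unrestricted | $(nJ\log\log n)^{-1/2}\vee n^{-2/3}$ | $n^{1/3}/\log\log n$ |
| Unrestricted | Polynomial | $(nJ\log n)^{-1/2}\vee n^{-2/3}$ | $n^{1/3}/\log n$ |
| $\exp\exp(n^{1/3})$ | Unrestricted | $n^{-2/3}$ | Exactly $2$ |

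A familiar estimator comes close to the first row. Divide the design into $J$ consecutive blocks of equal length. Take $X=I$, and let $P_j(g)=\sum(g_{i+1}-g_i)^2$, summed over adjacent pairs inside block $j$.

**Proposition 1.** *Suppose $J\le n/2$ is a power of two and $\Lambda=[n^{-1},n^2]^J$. This local spline, tuned by (5), satisfies*
$$\sup_{g^*\in\mathcal G}E\|\hat g(\hat\lambda)-g^*\|_n^2\le C\left((nJ)^{-1/2}+\frac{J\log\log n}n\right).$$

For $J\log\log n\le cn^{1/3}$, Theorem 1 shows that no other features or quadratic penalties with this range can improve on the local spline by more than a factor of order $\sqrt{\log\log n}$.

Replicated design points are not needed in this example. Suppose $2n$ ordered points are split by parity. The training and validation means then differ by at most $1$ in Euclidean norm. Absorbing this difference into $\epsilon'$ increases the variable $Z$ in the proof of Lemma 2 by at most $1$, so the same bounds hold.

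## 5 Discussion

Feng & Simon showed that the number of penalty parameters may grow polynomially with the sample size. For quadratic penalties with a polynomial range, we have shown that spatial adaptivity requires such growth. Over bounded variation, their remainder $J\log n/n$ is of minimax order only for $J\lesssim n^{1/3}/\log n$. Theorem 1 shows that this is slightly too few parameters, and Theorem 2 shows that validation still succeeds with the number that is needed.

The lower bound also covers other hyperparameters. Suppose $A_\lambda$ is any family of contractions, indexed by a $J$-dimensional cube of side $\Delta$, with $\|A_\lambda-A_\mu\|_{\rm op}\le K\|\lambda-\mu\|_\infty$. Theorem 4 then applies with $B=J\log(e+K\Delta)$. This includes Gaussian process posterior means with tuned length scales. If $J$ is fixed and $K\Delta$ is polynomial in $n$, tuning improves the linear rate by at most a power of $\log n$.

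Our results concern fixed designs and Gaussian errors. The method in Theorem 2 depends on $a$ and $q$, and is meant to establish sharpness rather than for practical use. We have not optimized $\nu$ or determined the exact risk for $p$ or $\kappa$ below $n^\nu$.

## 6 The Proofs

Besides Dudley's entropy bound and Gaussian concentration, we use three published results.

**(F1)** If $m\ge J$, then $m$ real polynomials of degree at most $p$ in $J$ variables take at most $(8epm/J)^J$ sign patterns in $\{-,0,+\}^m$ (Warren 1968; this form is in Alon 1995).

**(F2)** Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. If $\sum_i(Z-Z_i)^2\le v$, then $\Pr(Z>EZ+t)\le e^{-t^2/(2v)}$ (Boucheron et al. 2013, Theorem 6.7).

**(F3)** Suppose every $A\in\mathcal A$ has $\|A\|_{\rm op}\le1$ and $\|A\|_F\le D$. With $\mathcal I=1+\int_0^1H(\delta,\mathcal A)^{1/2}d\delta$,
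$$E\sup_{A\in\mathcal A}\left|\|A\epsilon\|^2-\|A\|_F^2\right|\le C\,\mathcal I(\mathcal I+D).$$
This is the integrated form of Krahmer et al. (2014, Theorem 3.1 and equation (2.1)).

**Theorem 4.** *Suppose Condition 1 holds. Let $\mathcal A$ be a set of $n\times n$ matrices of operator norm at most one. Suppose that for some number $B\ge1$,*
$$H(\delta,\mathcal A)\le B\log(e/\delta),\qquad 0<\delta\le1.$$
*There are $c_1,c>0$ such that, if $B\le c_1B^*$,*
$$\sup_{g^*\in\mathcal G}E\inf_{A\in\mathcal A}\|Ay-g^*\|^2\ge c\,r(B).$$

*Proof.* Choose powers of two
$$s\in(512B,1024B],\qquad N\in(r(B)/4,r(B)/2].$$
Then $N\le n/2$. By (4), we can make $N/B$ as large as we wish by decreasing $c_1$. In particular, we may assume $N\ge s$. Put $D=\sqrt N/10$ and $\mathcal A_0=\{A\in\mathcal A:\|A\|_F\le D\}$.

*Step 1: a signal that every matrix in $\mathcal A_0$ shrinks.* Divide level $N$ into $s$ equal blocks. Independently choose a uniform index $k_i$ in each block and a uniform sign $\zeta_i$, and set
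$$u=s^{-1/2}\sum_{i=1}^s\zeta_ie_{k_i}.$$
Then $\|u\|=1$, and $Euu^\top$ is $1/N$ times the projection onto level $N$. Hence $E\|Au\|\le1/10$ for each $A\in\mathcal A_0$.

For a given outcome, write $\|Au\|=\langle w,u\rangle$, where $w=A^\top v$ for a unit vector $v$. Changing $(k_i,\zeta_i)$ decreases $\|Au\|$ by at most $2s^{-1/2}$ times the norm of $w$ on block $i$. The squares of these bounds sum to at most $4/s$. By (F2),
$$\Pr\left(\|Au\|>\tfrac1{10}+\tfrac14\right)\le e^{-s/128}<e^{-4B}.$$
The set $\mathcal A_0$ contains a $1/8$-net of itself with at most $e^{H(1/16,\mathcal A)}\le e^{4B}$ elements. By a union bound, we can fix an outcome $u$ for which
$$\|Au\|\le\tfrac1{10}+\tfrac14+\tfrac18<\tfrac12\qquad\text{for all }A\in\mathcal A_0.\tag{6}$$

Take $g^*=\eta\sqrt N\,u$ with $\eta=\min(1/100,\,32^{-\tau}R_1)$. It belongs to $\mathcal G$, because
$$N^{2a}\|g^*_{[N]}\|_q^2=\eta^2N^{2a+1}s^\tau\le\eta^2\,1024^\tau n\le R_1^2n.$$

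*Step 2: matrices in $\mathcal A_0$.* Dudley's bound gives $E\sup_{A\in\mathcal A}|\langle u,A\epsilon\rangle|\le C\sqrt B$. If $N/B$ is large, this supremum is at most $\|g^*\|/4$ with probability at least $3/4$. On that event, (6) gives
$$\|Ay-g^*\|\ge\langle u,g^*-Ag^*-A\epsilon\rangle\ge\|g^*\|/4\qquad\text{for all }A\in\mathcal A_0.$$

*Step 3: the other matrices.* The set $\mathcal A'=\{DA/\|A\|_F:A\in\mathcal A\setminus\mathcal A_0\}$ lies in $\{tA:0\le t\le1,\ A\in\mathcal A\}$. Its entropy is therefore at most $CB\log(e/\delta)$. By (F3),
$$E\sup_{A\in\mathcal A'}\left|\|A\epsilon\|^2-D^2\right|\le C(B+D\sqrt B).$$
If $N/B$ is large, this supremum is at most $3D^2/4$ with probability at least $3/4$. On that event, every $A\in\mathcal A\setminus\mathcal A_0$ satisfies $\|A\epsilon\|\ge D/2\ge5\|g^*\|$, and hence $\|Ay-g^*\|\ge3\|g^*\|$.

Both events hold together with probability at least $1/2$. The expected infimum is therefore at least $\eta^2N/32$. ∎

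### Proof of Lemma 1

Write $P_j(\theta)=\theta^\top K_j\theta$ and $M_\lambda=X^\top X+\sum_j\lambda_jK_j$. The null space of $M_\lambda$ does not depend on $\lambda\in(0,\infty)^J$. After factoring it out,
$$A_\lambda=XM_\lambda^{-1}X^\top,\qquad y^\top(I-A_\lambda)y=\min_\theta\Big\{\|y-X\theta\|^2+\sum_j\lambda_jP_j(\theta)\Big\}.$$
These formulas give $0\preceq A_\lambda\preceq I$. The first, with $M_\lambda\succeq e^{-\delta}M_\mu$, gives $A_\lambda\preceq e^\delta A_\mu$. The second gives the comparison for $I-A_\lambda$. Exchanging $\lambda$ and $\mu$ shows that $\|A_\lambda-A_\mu\|_{\rm op}\le e^\delta-1$. Subdividing the segment from $\log\lambda$ to $\log\mu$ improves this to $\delta$. This proves (a).

By (a), the entropy in (b) is at most $J\log(1+\delta^{-1}\log\kappa)$.

For the bound in terms of $p$, note that the entries of $A_\lambda$ lie in $[-1,1]$. Each is a ratio of polynomials of degree at most $p$, with positive denominator $\det M_\lambda$. Compare each entry with each multiple of $\delta/n$ in $[-1,1]$. These comparisons are the signs of at most $3n^3/\delta$ polynomials of degree at most $p$. By (F1), repeating polynomials if there are fewer than $J$, there are at most $(24epn^3/\delta)^J$ patterns. Two matrices with the same pattern differ by at most $\delta/n$ in each entry, and so by at most $\delta$ in operator norm. Since $p,\kappa\ge n$, the smaller of the two entropy bounds gives (b). ∎

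### Proof of Theorem 1

By Lemma 1, Theorem 4 applies to $\{A_\lambda:\lambda\in\Lambda\}$ with $CB$ in place of $B$. Finally, $r(CB)$ is a constant multiple of $r(B)$. ∎

### Proof of Lemma 2

Let $Z$ be the largest value of $\sup_\lambda|\langle\xi,v(\lambda)\rangle|/\|v(\lambda)\|$, with $0/0=0$, over the three pairs
$$(\xi,v)=\big(\epsilon,\ A_\lambda(I-A_\lambda)g^*\big),\quad\big(\epsilon',\ (I-A_\lambda)g^*\big),\quad\big(\epsilon',\ A_\lambda\epsilon\big).$$
In each pair, $\xi$ is independent of $v$.

Work in the common eigenbasis. By Lemma 1(a), moving $\log\lambda$ by $\delta$ in the sup norm multiplies each coordinate of $v$ by a factor in $[e^{-2\delta},e^{2\delta}]$. Thus $v$ vanishes everywhere or nowhere, and in the latter case $v/\|v\|$ moves by at most $2(e^{2\delta}-1)$. These unit vectors have $\delta$-entropy at most $J\log(1+C\delta^{-1}\log\kappa)$. Dudley's bound and Gaussian concentration give
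$$EZ^2\le CJ\log(2+\log\kappa).$$

Define
$$F(\lambda)=\|(I-A_\lambda)g^*\|^2+\|A_\lambda\epsilon\|^2,\qquad V(\lambda)=\|y'-A_\lambda y\|^2-\|\epsilon'\|^2.$$
Expanding the square gives
$$|V(\lambda)-F(\lambda)|\le4Z\|(I-A_\lambda)g^*\|+2Z\|A_\lambda\epsilon\|\le\tfrac12F(\lambda)+10Z^2.$$
Since $\hat\lambda$ minimizes $V$, every fixed $\lambda$ satisfies
$$\|\hat g(\hat\lambda)-g^*\|^2\le2F(\hat\lambda)\le4V(\lambda)+40Z^2\le6F(\lambda)+80Z^2.$$
Take expectations and use $EF(\lambda)=E\|\hat g(\lambda)-g^*\|^2$. ∎

### Proof of Lemma 3

Put $r=r(S)$, so that $S\le r\le n$ by (4). Let $N_0$ be the power of two in $(r/2,r]$. Call level $2^iN_0$ *layer* $i$, and regard it as empty if $2^iN_0\ge n$.

For $h\ge0$, let $s_h=\lfloor S2^{-\gamma h}\rfloor$. We build one component for each $h$ with $s_h\ge1$, so that $h\le\gamma^{-1}\log_2n$.

*Step 1: the groups.* Let $U_h$ be the union of layers $0,\dots,h$. Then $|U_h|\le2^{h+1}r$. Put
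$$t_h=(h+1)s_h,\qquad M_h=4^{h+1}t_h,\qquad d_h=4h+7.$$
Partition $U_h$ into $M_h$ cells, possibly empty, each of size at most $1+|U_h|/M_h$. Give each cell $d_h$ labels, drawn independently and uniformly from a set of $2d_ht_h$ labels. For a set $T$ of cells, let $\Gamma(T)$ be the set of labels they carry.

For disjoint sets $T,T'$ of $t_h$ cells each, the probability that $\Gamma(T')\subseteq\Gamma(T)$ is at most $2^{-d_ht_h}$. The number of such pairs is at most $(e4^{h+1})^{2t_h}<2^{d_ht_h}$. We can therefore fix a labeling with the following property:
$$\text{if }|T|=t_h,\text{ fewer than }2t_h\text{ cells have all their labels in }\Gamma(T).\tag{7}$$

*Step 2: the method.* The fit is an unpenalized vector in the span of $e_1,\dots,e_{N_0}$, plus $\sum_h\theta^{(h)}$, where $\theta^{(h)}$ is supported on $U_h$. The dimension is at most $n(2+\gamma^{-1}\log_2n)\le n^2$.

There is one penalty for each component $h$ and label $j$. It is the sum of squares of the coefficients of $\theta^{(h)}$ in the cells carrying label $j$. Assign it the integer $\ell_{hj}=2h+3$. Then $2\ell_{hj}+1=4h+7$, and
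$$\sum_{h,j}\log(2\ell_{hj}+1)=\sum_h2d_ht_h\log(4h+7)\le CS\sum_{h\ge0}(h+1)^32^{-\gamma h}.$$
This proves (a).

For $k\in U_h$, let $w_{hk}$ be the sum of the parameters $\mu_{hj}$ over the distinct labels of the cell containing $k$. The criterion separates over coordinates. It multiplies the $k$th coefficient of $y$ by $\omega_k$, where $\omega_k=1$ for $k\le N_0$, and otherwise
$$\omega_k=\frac{G_k}{1+G_k},\qquad G_k=\sum_{h:\,k\in U_h}\frac1{w_{hk}}.\tag{8}$$

*Step 3: the parameters.* Fix $g^*\in\mathcal G$ and rank its coefficients by magnitude within each layer. Choose a set $T_h$ of $t_h$ cells containing the $s_h$ largest coefficients of each of layers $0,\dots,h$. Set $v_{hj}=-\ell_{hj}$ for $j\in\Gamma(T_h)$, and $v_{hj}=\ell_{hj}$ otherwise.

Let $\mu$ be as in (b). On the cells of $T_h$,
$$w_{hk}\le4d_h2^{-2h-3}\le4\cdot2^{-h}.\tag{9}$$
By (7), we have $w_{hk}\ge4^h$ outside a set of fewer than $2t_h$ cells.

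*Step 4: the variance.* For $k>N_0$, (8) gives $\omega_k^2\le\sum_{h:\,k\in U_h}\min(1,1/w_{hk})$. Therefore
$$\sum_k\omega_k^2\le N_0+\sum_h\left\{2t_h\Big(1+\frac{|U_h|}{M_h}\Big)+4^{-h}|U_h|\right\}\le r+\sum_h(2t_h+3\cdot2^{-h}r)\le Cr.$$

*Step 5: the bias.* Let $E_i(s)$ be the sum of squared coefficients in layer $i$ after removing the $s$ largest. The $(s+1)$st largest magnitude in a vector $b$ is at most $\|b\|_q(s+1)^{-1/q}$. Condition 1(i) therefore gives
$$E_i(s)\le R_2^2\,n(2^iN_0)^{-2a}(s+1)^{-\tau}.$$
Since $nr^{-2a}=rS^\tau$ and $s_h+1\ge S2^{-\gamma h}$,
$$E_i(s_h)\le Cr\,2^{-2ai+\gamma\tau h}\qquad\text{for all }i,h\ge0.$$

In layer $i$, the coefficients of rank greater than $s_i$ contribute at most $E_i(s_i)$ to the squared bias. Any other coefficient has rank in $(s_{h+1},s_h]$ for some $h\ge i$. It lies in a cell of $T_h$, so $1-\omega_k\le4\cdot2^{-h}$ by (8) and (9). Since $\gamma\tau=\min(a,1)$, the squared bias is at most
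$$\sum_i\Big\{E_i(s_i)+16\sum_{h\ge i}4^{-h}E_i(s_{h+1})\Big\}\le Cr\sum_i\Big\{2^{-ai}+2^{-2ai}\sum_{h\ge0}2^{-h}\Big\}\le Cr.$$
This proves (b). ∎

### Proof of Theorem 2

Take $\nu=16+8/\gamma$. By the convention after (5), we may assume that $\log\kappa\le p$, so $B=J\log\log\kappa$. Set
$$L=\lfloor\min(\log_4\kappa,\sqrt p)\rfloor,\qquad S=\frac{J\log L}{6C_1}.$$
Then $\log L\asymp\log\log\kappa$. Thus $S\asymp B$ and $1\le S\le B\le B^*$ for large $n$.

Apply Lemma 3 with this $S$. Our choice of $\nu$ gives
$$L\ge\lfloor(\nu/2)\log_2n\rfloor\ge\max_i(2\ell_i+1).$$
Place the penalties in groups in order, starting a new group whenever the product of the numbers $2\ell_i+1$ would exceed $L$. The sum of $\log(2\ell_i+1)$ over any two consecutive groups exceeds $\log L$. If there were more than $\lfloor J/2\rfloor$ groups, the total would exceed
$$\tfrac12\lfloor J/2\rfloor\log L\ge\tfrac16J\log L=C_1S,$$
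contrary to Lemma 3(a). Hence Lemma 4 applies.

Since $m\le C_1B^*\le n-1$, the resulting method has dimension at most $n^2(1+mL)\le n^3\sqrt p\le p$. Since $4^L\le\kappa$, rescaling its penalties moves $[1,4^L]^J$ into $\Lambda$. All its hat matrices are diagonal in $(e_k)$.

By Lemmas 3(b) and 4, every $g^*\in\mathcal G$ has some $\lambda\in\Lambda$ with $E\|\hat g(\lambda)-g^*\|^2\le Cr(B)$. Lemma 2 then bounds $E\|\hat g(\hat\lambda)-g^*\|^2$ by $Cr(B)+CB$. Finally, $B\le r(B)$ by (4). ∎

### Proof of Corollary 1

Choose a level $N\in(B^*/4,B^*/2]$. Since $2a+2/q=2\alpha+1$, the class $\mathcal G$ contains all vectors on this level with coefficients $\pm R_1$. Under the uniform prior on this cube, each coefficient has Bayes risk equal to a positive constant. Every estimator therefore has worst-case risk at least $cB^*/n$. This gives the lower bound when $B>c_0B^*$, and Theorem 1 gives it otherwise.

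For $B\le B^*$ the upper bound is Theorem 2. For $B>B^*$, put $b=B/J$. If $2b\le B^*$, use only $\lfloor B^*/b\rfloor$ of the parameters. Otherwise use two parameters and a subrange with ratio $\exp\exp(B^*/2)$. In either case Theorem 2 applies, with the quantity (3) in $[B^*/2,B^*]$. ∎

### Proof of Theorem 3

After factoring out the common null space, change coordinates so that $X^\top X+K_1=I$. Let $1\ge\sigma_1\ge\dots\ge\sigma_n\ge0$ be the singular values of $X$, padded with zeros. In the basis of left singular vectors, $A_\lambda$ is diagonal with entries
$$\frac{\sigma_k^2}{\sigma_k^2+\lambda(1-\sigma_k^2)}.$$
These are nonincreasing in $k$. So $A_\lambda$ is a convex combination of the projections $\Pi_0,\dots,\Pi_n$ onto initial segments of this basis.

Choose a level $N\in(r(1)/4,r(1)/2]$ and put $d=N/16$. Some basis vector $u=e_k$ on level $N$ satisfies $\|\Pi_du\|^2\le d/N=1/16$. Take $g^*=\eta\sqrt N\,u$ with $\eta=\min(R_1,1/8)$. Then $g^*\in\mathcal G$.

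By Doob's inequality, $Z=\max_m|\langle\Pi_mu,\epsilon\rangle|$ satisfies $EZ^2\le4$. Also, $\|\Pi_d\epsilon\|^2$ is chi-squared with $d$ degrees of freedom. For large $n$, with probability at least $1/2$,
$$Z\le\tfrac3{16}\|g^*\|\qquad\text{and}\qquad\|\Pi_d\epsilon\|\ge\tfrac12\sqrt d\ge\|g^*\|.$$

Work on this event and take any $\lambda$. If the $d$th eigenvalue of $A_\lambda$ exceeds $1/2$, projecting by $\Pi_d$ gives
$$\|A_\lambda y-g^*\|\ge\tfrac12\|\Pi_d\epsilon\|-\|\Pi_dg^*\|\ge\|g^*\|/4.$$
Otherwise $\langle u,A_\lambda u\rangle\le9/16$, and projecting onto $u$ gives
$$\|A_\lambda y-g^*\|\ge\tfrac7{16}\|g^*\|-Z\ge\|g^*\|/4.$$
Since $\|g^*\|^2\asymp r(1)$, the result follows. ∎

### Proof of Proposition 1

Put $m=n/J$, and let $V_j$ be the variation of $g^*$ within block $j$. On that block, the nonconstant eigenvectors of the penalty are
$$\psi_k(i)=\sqrt{2/m}\,\cos\{\pi k(i-\tfrac12)/m\},\qquad 1\le k<m.$$
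Their eigenvalues are $4\sin^2(\pi k/(2m))\asymp k^2/m^2$. The partial sums of these cosines are at most $m/(2k)$ in magnitude. Summation by parts therefore gives $|\langle g^*,\psi_k\rangle|\le V_j\sqrt m/k$.

Put $D_j=1+V_j\sqrt m$ and take $\lambda_j=m^2/D_j^2\in[n^{-1},n^2]$. The variance on block $j$ is at most
$$1+C\sum_k\min(1,D_j^4/k^4)\le CD_j,$$
and the squared bias is at most
$$C\sum_k\min(1,k^4/D_j^4)\,\frac{V_j^2m}{k^2}\le\frac{CV_j^2m}{D_j}\le CD_j.$$
Since $\sum_jV_j\le1$, the total is at most $C(J+\sqrt{n/J})$. The hat matrices have a common eigenbasis, so Lemma 2 completes the proof. ∎

## References

Agapiou, S. & Wang, S. (2024), 'Laplace priors and spatial inhomogeneity in Bayesian inverse problems', *Bernoulli* **30**.

Alon, N. (1995), Tools from higher algebra, *in* 'Handbook of Combinatorics', Elsevier.

Bellec, P. C. & Yang, D. (2020), The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers, *in* 'International Conference on Machine Learning'. arXiv:1905.12517.

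Birgé, L. & Massart, P. (2000), 'An adaptive compression algorithm in Besov spaces', *Constructive Approximation* **16**, 1–36.

Boucheron, S., Lugosi, G. & Massart, P. (2013), *Concentration Inequalities*, Oxford University Press.

Cai, T. T. (1999), 'Adaptive wavelet estimation: a block thresholding and oracle inequality approach', *Annals of Statistics* **27**, 898–924.

De Bonis, A., Gąsieniec, L. & Vaccaro, U. (2005), 'Optimal two-stage algorithms for group testing problems', *SIAM Journal on Computing* **34**, 1253–1270.

Donoho, D. L. & Johnstone, I. M. (1998), 'Minimax estimation via wavelet shrinkage', *Annals of Statistics* **26**, 879–921.

Feng, J. & Simon, N. (2016), 'Oracle inequalities for multiple penalty parameters', manuscript, University of Washington.

Feng, J. & Simon, N. (2020), 'An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression', *Statistica Sinica* **30**. arXiv:1903.12297.

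Indyk, P., Ngo, H. Q. & Rudra, A. (2010), Efficiently decodable non-adaptive group testing, *in* 'ACM–SIAM Symposium on Discrete Algorithms'.

Kim, H. & Huo, X. (2014), 'Asymptotic optimality of a multivariate version of the generalized cross validation in adaptive smoothing splines', *Electronic Journal of Statistics* **8**, 159–183.

Kneip, A. (1994), 'Ordered linear smoothers', *Annals of Statistics* **22**, 835–866.

Krahmer, F., Mendelson, S. & Rauhut, H. (2014), 'Suprema of chaos processes and the restricted isometry property', *Communications on Pure and Applied Mathematics* **67**, 1877–1904. arXiv:1207.0235.

Mammen, E. & van de Geer, S. (1997), 'Locally adaptive regression splines', *Annals of Statistics* **25**, 387–413.

Pintore, A., Speckman, P. & Holmes, C. C. (2006), 'Spatially adaptive smoothing splines', *Biometrika* **93**, 113–125.

Ruppert, D. & Carroll, R. J. (2000), 'Spatially-adaptive penalties for spline fitting', *Australian & New Zealand Journal of Statistics* **42**, 205–223.

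Temlyakov, V. N. (1998), 'Nonlinear Kolmogorov widths', *Mathematical Notes* **63**, 785–795.

Warren, H. E. (1968), 'Lower bounds for approximation by nonlinear manifolds', *Transactions of the American Mathematical Society* **133**, 167–178.
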